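# Proper Efficiency and Generalized Saddle-Points in Nonconvex Vector Optimization: Exact Conditions on the Cones and Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li, You and Chen obtained a generalized saddle-point for nonconvex vector optimization problems under a strengthened image regularity condition, when the ordering and constraint cones are orthants and the norms are $l_1$ norms. We determine all closed convex pointed cones and all norms for which this conclusion holds. In finite dimensions, it holds for every problem iff each cone is generated by a cap of the unit ball or of one of its faces, and at least one of them is generated by a whole proper face. We also determine when the ordinary image regularity condition is equivalent to the saddle-point criterion, which turns out to include the original setting. Finally, for continuous data on compact sets, we determine when Benson proper efficiency is equivalent to a zero duality gap. The three characterizations extend to arbitrary normed spaces, with uniform versions of the regularity, efficiency and geometric conditions.

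**Key words:** *Benson proper efficiency, image regularity condition, generalized saddle-point, augmented dual cone, face of the unit ball.*

**Mathematics Subject Classification:** *90C26, 90C29, 90C46, 46B20*

## 1 Introduction

A basic question about Benson properly efficient solutions [1] is whether they can be detected by a scalar Lagrangian. Linear multipliers suffice under generalized convexity and a constraint qualification [3]. For nonconvex problems, Gasimov (Kasimbeyli) [9, 14, 15] added a multiple of the norm to a linear functional and developed a cone separation theory for the resulting functions. This theory has since been extended to general normed spaces by García-Castaño, Melguizo-Padial and Parzanese [8], Günther, Khazayel and Tammer [12], and García-Castaño et al. [5]. In particular, [6, Theorem 3.12] characterizes by a strict separation property when a Bishop–Phelps cone fits between a cone and its conic neighborhood. By [7], there are arbitrarily narrow Bishop–Phelps cones around every direction iff every unit vector is a denting point. These results concern one norm-linear function on one space. A Lagrangian uses two such functions, one for the objective and one for the constraint, and their sizes have to be balanced.

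Image space analysis [10] expresses saddle-point conditions as separation conditions for the image of the problem. For scalar problems, the image regularity condition [4] is equivalent to exact penalization [18]. Peng, Kasimbeyli, Flores-Bazán and Yao [19] recently used it to describe strong duality and all dual solutions of the sharp augmented Lagrangian, for a scalar objective and the Euclidean norm. For vector problems with cone constraints, Li, Li, You and Chen [16] introduced a Lagrangian whose multipliers lie in augmented dual cones, and showed that a saddle-point implies image regularity. Their converse, [16, Theorem 4.6], assumes orthants, $l_1$ norms and a strengthened regularity condition. The last assumption forces every constraint to be active at the solution. We know of no earlier result that identifies which of these restrictions are needed.

In this paper, we answer this question for the Lagrangian of [16] and arbitrary closed convex pointed cones. Let $C\neq\{0\}$ be the ordering cone and $D$ the constraint cone. We call a cone *facial* if it is generated by a proper face of the unit ball, and *sharp* if this face is moreover exposed with a linear error bound. A *cap cone* is generated by the unit vectors of a cap of the ball or of one of its faces. Precise definitions are given in Section 3. In finite dimensions, we prove the following.

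1. The strengthened regularity condition yields a saddle-point for every problem iff $C$ and $D$ are cap cones and at least one of them is facial.
2. Ordinary image regularity is equivalent to the saddle-point criterion for every problem iff $C$ is a cap cone and $D$ is sharp.
3. Benson proper efficiency is equivalent to a zero duality gap for every problem with continuous data on a compact set iff $C$ is a cap cone and $D$ is facial.

The first statement gives the exact range of validity of [16, Theorem 4.6]. It also shows that good separation properties of each cone separately are not enough: the conclusion can fail for two Bishop–Phelps cones. The second statement applies to orthants with $l_1$ norms, so it replaces the sufficient condition of [16] by a weaker condition that is also necessary. We prove versions of all three statements in arbitrary normed spaces, with uniform forms of the conditions and without interior points of the cones.

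Section 2 fixes the problem and the Lagrangian. Section 3 puts the regularity conditions in metric form and studies the geometry of the cones. Section 4 contains the three characterizations and their consequences.

## 2 Preliminaries

Let $E\ne\{0\}$ be a real normed space with dual $E^*$, closed unit ball $B$ and unit sphere $U$. We write $d(z,M)$ for the distance from $z$ to a set $M$. Let $K\subset E$ be a closed convex pointed cone, and put $K_U=K\cap U$. The set $K_U$ is convex iff the norm is additive on $K$.

We identify a pair $(\lambda,\beta)\in E^*\times\mathbb R_+$ with the function
$$\varphi(z)=\lambda(z)-\beta\|z\|.$$
Such a function is Lipschitz, positively homogeneous and superadditive. We use three sets of these functions:
$$K^{a*}=\{\varphi:\varphi\ge0\text{ on }K\},\qquad K^{a\sharp}=\{\varphi:\varphi>0\text{ on }K\setminus\{0\}\},$$
$$K^{au}=\{\varphi:\varphi\ge\delta\|\cdot\|\text{ on }K\text{ for some }\delta>0\}.$$
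The first two are the augmented dual cones of [9, 14]. We have $K^{au}\subset K^{a\sharp}\subset K^{a*}$, and $K^{au}=K^{a\sharp}$ if $\dim E<\infty$. If $\varphi\ge\delta\|\cdot\|$ on $K$ with $\delta\ge0$, then the Lipschitz continuity of $\varphi-\delta\|\cdot\|$ gives $N>0$ such that
$$\varphi(z)\ge\delta\|z\|-N\,d(z,K),\quad\forall z\in E.\tag{2.1}$$

Throughout, $Y$ and $Z$ are nonzero real normed spaces, and $C\subset Y$ and $D\subset Z$ are closed convex pointed cones with $C\ne\{0\}$. The case $D=\{0\}$ is allowed. For a nonempty set $X$ and mappings $f:X\to Y$ and $g:X\to Z$, consider
$$(P)\qquad \min{}_C\ f(x)\quad\text{s.t.}\quad g(x)\in D,\ x\in X.$$
Its feasible set is $S=\{x\in X:g(x)\in D\}$.

**Definition 2.1.** A point $\bar x\in S$ is *Benson properly efficient* if $\operatorname{cl}\operatorname{cone}(f(\bar x)-f(S)-C)\cap C=\{0\}$.

For $\bar x\in S$, the image and the extended image of (P) are
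$$\mathcal K_{\bar x}=\{(f(\bar x)-f(x),g(x)):x\in X\},\qquad \mathcal E_{\bar x}=\mathcal K_{\bar x}-(C\times D).$$
The *image regularity condition* is
$$\operatorname{cl}\operatorname{cone}(\mathcal E_{\bar x})\cap\big((C\setminus\{0\})\times\{0\}\big)=\emptyset,\tag{2.2}$$
and the strengthened condition of [16] is
$$\operatorname{cl}\operatorname{cone}(\mathcal E_{\bar x})\cap(C\times D)=\{(0,0)\}.\tag{2.3}$$

For $\varphi=(\mu,\alpha)\in C^{a\sharp}$, $\psi=(\lambda,\beta)\in D^{a*}$ and $p\in Y$, the generalized Lagrangian of [16] is
$$\begin{aligned}L(x,\varphi,\psi)&=\varphi(p)-\varphi(p-f(x))-\psi(g(x))\\&=\mu(f(x))+\alpha\|p-f(x)\|-\alpha\|p\|-\lambda(g(x))+\beta\|g(x)\|.\end{aligned}$$
Unless stated otherwise, we take $p=f(\bar x)$. This is the choice used in the proof of [16, Theorem 4.6].

**Definition 2.2.** Let $\bar x\in S$ and $\varphi\in C^{a\sharp}$.

(i) For $\psi\in D^{a*}$, we call $(\varphi,\psi)$ a *saddle pair* at $\bar x$ if
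$$L(\bar x,\varphi,\psi')\le L(\bar x,\varphi,\psi)\le L(x,\varphi,\psi),\quad\forall(x,\psi')\in X\times D^{a*}.$$

(ii) We say that $\varphi$ gives a *zero duality gap* at $\bar x$ if
$$\sup_{\psi\in D^{a*}}\inf_{x\in X}L(x,\varphi,\psi)=\sup_{\psi\in D^{a*}}L(\bar x,\varphi,\psi).$$

The existence of a saddle pair is the generalized saddle-point criterion of [16]. The equivalence in part (i) of the next lemma is [16, Proposition 4.3].

**Lemma 2.3.** *Let $\bar x\in S$ and $\varphi\in C^{a\sharp}$.*

(i) *For $\psi\in D^{a*}$, the pair $(\varphi,\psi)$ is a saddle pair at $\bar x$ iff*
$$\varphi(u)+\psi(v)\le0,\quad\forall(u,v)\in\mathcal K_{\bar x}.\tag{2.4}$$
*The "only if" part holds for every choice of $p$.*

(ii) *The function $\varphi$ gives a zero duality gap at $\bar x$ iff, for every $\eta>0$, there is $\psi\in D^{a*}$ with $\varphi(u)+\psi(v)\le\eta$ on $\mathcal K_{\bar x}$.*

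*Proof.* (i) Since $g(\bar x)\in D$ and $0\in D^{a*}$, the first saddle inequality means that $\psi(g(\bar x))=0$. Given this, the second one reads
$$\varphi(p-f(x))-\varphi(p-f(\bar x))+\psi(g(x))\le0,\quad\forall x\in X.$$
This implies (2.4) by superadditivity, and it coincides with (2.4) when $p=f(\bar x)$. Moreover, (2.4) at the point $(0,g(\bar x))$ forces $\psi(g(\bar x))=0$.

(ii) We have $\sup_\psi L(\bar x,\varphi,\psi)=\varphi(p)$ and
$$\inf_{x\in X}L(x,\varphi,\psi)=\varphi(p)-\sup_{(u,v)\in\mathcal K_{\bar x}}\big(\varphi(u)+\psi(v)\big).$$
The last supremum is at least $\psi(g(\bar x))\ge0$, and the assertion follows. □

The result to be improved is the following.

**Theorem 2.4** ([16, Theorem 4.6]). *Let $Y=\mathbb R^\ell$ and $Z=\mathbb R^m$ carry the $l_1$ norms, and let $C=\mathbb R^\ell_+$, $D=\mathbb R^m_+$ and $\bar x\in S$. If (2.3) holds, then there is a saddle pair in $C^{a\sharp}\times D^{a\sharp}$ at $\bar x$.*

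The pair obtained in [16] also has $\alpha=\beta$. This equality depends on how the two norms are scaled, so we do not require it in general. It is recovered for $l_1$ norms in Remark 4.6.

## 3 Regularity in Image Space and Geometry of the Cones

For $\bar x\in S$, consider the following three conditions. Each is required to hold for some $\rho\in(0,1]$.
$$d(u,C)\ge\rho\|u\|,\quad\forall(u,v)\in\mathcal K_{\bar x}\text{ with }v\in D,\tag{R0}$$
$$d(u,C)+d(v,D)\ge\rho\|u\|,\quad\forall(u,v)\in\mathcal K_{\bar x},\tag{R1}$$
$$d(u,C)+d(v,D)\ge\rho(\|u\|+\|v\|),\quad\forall(u,v)\in\mathcal K_{\bar x}.\tag{R2}$$
Condition (R0) is the super efficiency of Borwein and Zhuang [2]. Clearly (R2) ⇒ (R1) ⇒ (R0). Applying (R2) to $(0,g(\bar x))$ shows that it forces $g(\bar x)=0$.

A standard compactness argument relates these conditions to those of Section 2.

**Proposition 3.1.** *Let $\dim Y<\infty$. Then (R0) is equivalent to Benson proper efficiency, and (R1) is equivalent to (2.2). If also $\dim Z<\infty$, then (R2) is equivalent to (2.3).*

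*Proof.* Since $C$ is closed, convex and pointed, there is $e\in Y^*$ with $e\ge\|\cdot\|$ on $C$. If (R1) holds, then on $\mathcal K_{\bar x}$ we have
$$\rho\,e(u)\le\|e\|\big(d(u,C)+d(v,D)\big).$$
Subtracting an element of $C\times D$ from $(u,v)$ does not increase the left side and does not decrease the right side. By homogeneity and continuity, the inequality therefore holds on $\operatorname{cl}\operatorname{cone}(\mathcal E_{\bar x})$. It fails at every point of $(C\setminus\{0\})\times\{0\}$, so (2.2) holds.

If (R1) fails, there are $(u_n,v_n)\in\mathcal K_{\bar x}$ and $w_n\in D$ with $d(u_n,C)+\|v_n-w_n\|<\|u_n\|/n$. A subsequence of $(u_n,v_n-w_n)/\|u_n\|$ converges to a point $(u,0)$ with $u\in C_U$. Thus (2.2) fails.

This argument applies to any nonempty set in place of $\mathcal K_{\bar x}$, and also when the second component is absent. Applied to $f(\bar x)-f(S)\subset Y$, it gives the assertion on (R0). Applied to $\mathcal K_{\bar x}$ in the space $Y\times Z$, with the sum norm and the cone $C\times D$, it gives the assertion on (R2). □

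We now introduce the classes of cones that occur in the characterizations.

**Definition 3.2.** Let $K\ne\{0\}$ be a closed convex pointed cone in $E$.

(i) $K$ is *approximable* if, for every $\epsilon\in(0,1)$, there is $\varphi\in K^{a*}$ that is positive at some point and satisfies
$$\varphi(z)\le0\quad\text{whenever }d(z,K)\ge\epsilon\|z\|.\tag{3.1}$$

(ii) $K$ is *facial* if $K_U$ is a face of $B$.

(iii) $K$ is *denting* if $K_U$ is convex and, for every $\epsilon>0$, there is $\delta>0$ with the following property: every finite convex combination $z=\sum t_iz_i$ of points $z_i\in B$ with $d(z,K_U)<\delta$ satisfies $\sum t_i\,d(z_i,K)\le\epsilon$.

(iv) $K$ is *sharp* if there are $e\in E^*$ and $\kappa>0$ such that $e=\|\cdot\|$ on $K$ and $d(z,K)\le\kappa(\|z\|-e(z))$ for all $z\in E$.

(v) $K$ is a *cap cone* if it has one of the forms
$$K=\{z:\lambda(z)\ge\|z\|\},\quad\text{where }\lambda\in E^*,\ \|\lambda\|>1,\tag{3.2}$$
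$$K=\{z\in Q:h(z)\ge0\},\quad\text{where }Q\text{ is facial and }h\in E^*\text{ is positive somewhere on }Q.\tag{3.3}$$

By convention, the cone $\{0\}$ has all five properties.

Property (i) is a metric form of the approximation by Bishop–Phelps cones studied in [6, 14]. Property (iii) is modelled on the description of denting points by averages in [17]. The cones (3.2) are the usual solid Bishop–Phelps cones. Nonzero sharp cones are Bishop–Phelps cones given by an equation, in the sense of [13], with an additional error bound.

The first lemma turns the sign condition (3.1) into a rate of decrease.

**Lemma 3.3.** *Let $\epsilon\in(0,1)$, and let $\varphi=(\lambda,\beta)\in K^{a*}$ satisfy (3.1) and $M:=\sup_U\varphi>0$. Then*
$$\varphi(z)\le-\frac M2\big(d(z,K)-\epsilon\|z\|\big)\quad\text{whenever }d(z,K)\ge\epsilon\|z\|.\tag{3.4}$$
*If $\dim E\ge2$, there is $\theta>0$, independent of $\epsilon$ and $\varphi$, such that $\beta\ge\theta M$ whenever $\epsilon\le2\theta$.*

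*Proof.* Let $t=(d(z,K)-\epsilon\|z\|)/2\ge0$. For $y\in U$,
$$d(z+ty,K)\ge d(z,K)-t=\epsilon\|z\|+t\ge\epsilon\|z+ty\|.$$
Hence $\varphi(z)+t\varphi(y)\le\varphi(z+ty)\le0$. Taking the supremum over $y$ gives (3.4).

Fix a two-dimensional subspace $W$ of $E$, and define $\theta$ by
$$4\theta=\min_{w\in W\cap U}\max\{d(w,K),d(-w,K)\}.$$
This number is positive because $K$ is closed and pointed. There is $w\in W\cap U$ with $\lambda(w)=0$, and after a change of sign we may assume $d(w,K)\ge4\theta$. If $\epsilon\le2\theta$, then (3.4) gives $-\beta=\varphi(w)\le-\theta M$. □

**Lemma 3.4.** *Let $K\ne\{0\}$ be approximable, $\rho\in(0,1]$ and $R=6/\rho$. Then there is $\varphi\in K^{au}$ such that*
$$\varphi(z)\le\max\{s(z),Rs(z)\}\quad\forall z\in E,\qquad\text{where }s(z)=\rho\|z\|-d(z,K).\tag{3.5}$$

*Proof.* If $\dim E=1$, the linear functional that equals the norm on $K$ has the required properties.

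Let $\dim E\ge2$ and $\epsilon=\min\{\rho/4,2\theta\}$. Choose $\varphi_0=(\lambda,\beta)\in K^{a*}$ satisfying (3.1), scaled so that $\sup_U\varphi_0=2$. By Lemma 3.3, $\beta>0$. Put $\delta=\min\{\beta,\rho/4\}$ and $\varphi=\varphi_0+\delta\|\cdot\|$. Then $\varphi\in K^{au}$.

If $d(z,K)\ge\rho\|z\|/2$, then (3.4) gives $\varphi(z)\le(\epsilon+\delta)\|z\|-d(z,K)\le s(z)$. Otherwise $s(z)>\rho\|z\|/2$, and $\varphi(z)\le3\|z\|\le Rs(z)$. □

Next, we show that denting and sharp cones are those whose multipliers dominate the distance function approximately and exactly, respectively.

**Lemma 3.5.** *Let $K\subset E$ be a closed convex pointed cone.*

(i) *$K$ is denting iff, for every $\epsilon>0$, there is $\psi\in K^{a*}$ with*
$$\psi(z)\le\epsilon\|z\|-d(z,K),\quad\forall z\in E.\tag{3.6}$$
*In this case, $\psi$ can be chosen in $K^{au}$.*

(ii) *$K$ is sharp iff some $\psi\in K^{a*}$ satisfies (3.6) with $\epsilon=0$.*

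(iii) *Sharp cones are denting, and denting cones are approximable.*

*Proof.* For $K=\{0\}$, take $\psi=-\|\cdot\|$. Otherwise, fix $k_0\in K_U$ and put $\gamma=d(-k_0,K)>0$. If $\psi=\lambda-\beta\|\cdot\|$ satisfies (3.6), with any real $\beta$ and $\epsilon\ge0$, then adding the inequalities at $k_0$ and $-k_0$ gives
$$\beta\ge\gamma/2-\epsilon.\tag{3.7}$$

(i) "⇐". Let $\psi=(\lambda,\beta)\in K^{a*}$ satisfy (3.6). For $k_1,k_2\in K$,
$$\beta\big(\|k_1\|+\|k_2\|-\|k_1+k_2\|\big)=\psi(k_1+k_2)-\psi(k_1)-\psi(k_2)\le\epsilon\|k_1+k_2\|.$$
Letting $\epsilon\to0$ and using (3.7), we see that the norm is additive on $K$. Thus $K_U$ is convex.

For $z_i\in B$, we have $\lambda(z_i)-\beta\le\psi(z_i)\le\epsilon-d(z_i,K)$. Since $\lambda\ge\beta$ on $K_U$, every convex combination $z=\sum t_iz_i$ satisfies
$$\sum t_i\,d(z_i,K)\le\epsilon+\beta-\lambda(z)\le\epsilon+\|\lambda\|\,d(z,K_U).$$
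As $\epsilon$ is arbitrary, $K$ is denting.

"⇒". We may assume $\epsilon<\gamma/4$. Let $\delta$ be as in Definition 3.2(iii), and consider the convex sets
$$G=\operatorname{conv}\{(z,d(z,K)):z\in B\},\qquad O=\{(z,t):t>\epsilon+d(z,K_U)/\delta\}.\tag{3.8}$$
A point $(z,t)\in G$ has $t\le\epsilon$ if $d(z,K_U)<\delta$, and it has $t\le1$ in any case. Hence $G\cap O=\emptyset$.

The set $O$ is open, so a closed hyperplane separates it from $G$. This hyperplane is not vertical, because $O$ projects onto $E$. It is therefore the graph of a continuous affine function $a$ with $a\ge d(\cdot,K)$ on $B$ and $a\le\epsilon$ on $K_U$.

Write $\epsilon-a(z)=\lambda(z)-\beta$. By homogeneity, $\psi=\lambda-\beta\|\cdot\|$ is nonnegative on $K$ and satisfies (3.6). By (3.7), $\beta>\epsilon$, so $\psi\in K^{a*}$. Moreover, $\psi+\epsilon\|\cdot\|$ belongs to $K^{au}$ and satisfies (3.6) with $2\epsilon$.

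(ii) If $K$ is sharp, take $\psi=\kappa(e-\|\cdot\|)$. Conversely, suppose that $\psi=(\lambda,\beta)\in K^{a*}$ satisfies $\psi\le-d(\cdot,K)$. Then $\psi=0$ on $K$, and $\beta>0$ by (3.7). Take $e=\lambda/\beta$ and $\kappa=\beta$.

(iii) The first implication follows from (i) and (ii). For the second, a function $\psi\in K^{au}$ satisfying (3.6) is positive at $k_0$ and satisfies (3.1). □

We can now describe these classes in terms of the unit ball.

**Theorem 3.6.** *Let $K\subset E$ be a closed convex pointed cone.*

(i) *If $K$ is denting, then it is facial. The converse holds when $\dim E<\infty$.*

(ii) *If $K_U$ is not convex, then $K$ is approximable iff it has the form (3.2).*

(iii) *If $\dim E<\infty$, then $K$ is approximable iff it is a cap cone.*

*Proof.* We may assume $K\ne\{0\}$.

(i) Let $K$ be denting, and let $tz_1+(1-t)z_2\in K_U$ with $z_1,z_2\in B$ and $0<t<1$. The definition gives $d(z_i,K)=0$, and the triangle inequality gives $\|z_i\|=1$. Thus the convex set $K_U$ is a face.

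Conversely, let $\dim E<\infty$ and let $K$ be facial. The set $G$ in (3.8) is compact. If $K$ were not denting, compactness would give $(z,t)\in G$ with $z\in K_U$ and $t>0$. Then $z$ would be a convex combination of points of $B$ that puts positive weight on a point outside $K$. This is impossible for a face.

(ii) A cone of the form (3.2) is approximable, with $\varphi=\lambda-\|\cdot\|$ for every $\epsilon$.

Conversely, let $K$ be approximable with $K_U$ not convex. Then $\dim E\ge2$. Take $\varphi_n=(\lambda_n,\beta_n)$ from Definition 3.2(i) with $\epsilon=1/n$, and put $M_n=\sup_U\varphi_n$. By Lemma 3.3, for large $n$ we can scale $\varphi_n$ so that $\beta_n=1$, and then $\|\lambda_n\|=1+M_n\le1+1/\theta$.

Let $\lambda$ be a weak$^*$ cluster point of $(\lambda_n)$, and put $\varphi=\lambda-\|\cdot\|$. Then $\varphi\ge0$ on $K$. Also $\varphi\le0$ outside $K$, because each $z\notin K$ satisfies $\varphi_n(z)\le0$ for all large $n$.

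Choose $k_1,k_2\in K$ with $\|k_1+k_2\|<\|k_1\|+\|k_2\|$, and put $k=k_1+k_2$. Then $\varphi(k)>\varphi(k_1)+\varphi(k_2)\ge0$, so $\|\lambda\|>1$. If $\varphi(z)\ge0$, then $\varphi(z+tk)>0$ and hence $z+tk\in K$ for all $t>0$. Thus $z\in K$, and (3.2) holds.

(iii) "⇒". By (ii), we may assume that $K_U$ is convex. Take $z_0$ in its relative interior, and let $F$ be the face of $B$ that has $z_0$ in its relative interior. Then $F$ is closed and $K_U\subset F$; see [21, Section 18].

Choose $e\in E^*$ with $\|e\|=e(z_0)=1$. Since $e$ attains its maximum over $F$ at a relative interior point, $e=1$ on $F$. Thus $Q=\operatorname{cone}F$ is facial and $e=\|\cdot\|$ on $Q$. Moreover, $z_0$ is an interior point of $Q$ in $W=\operatorname{span}Q$.

Take $\varphi_n=(\lambda_n,\beta_n)\in K^{au}$ from Lemma 3.4 with $\rho=1/n$. On $Q$, the function $\varphi_n$ coincides with the linear functional $h_n=(\lambda_n-\beta_ne)|_W$. This functional is nonzero, since $h_n(z_0)>0$. A subsequence of $h_n/\|h_n\|$ converges to some $h\in W^*\setminus\{0\}$, and by (3.5),
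$$h\ge0\ \text{ on }K,\qquad h\le0\ \text{ on }Q\setminus K.$$
Since $h(z_0)\ge0$ and $z_0$ is interior to $Q$ in $W$, there is $k\in Q$ with $h(k)>0$. If $z\in Q$ and $h(z)\ge0$, then $z+tk\in K$ for all $t>0$, so $z\in K$. Extending $h$ to $E$, we obtain (3.3).

"⇐". Only the form (3.3) remains to be treated. Given $\epsilon\in(0,1)$, consider the compact set $A=\{z\in U:d(z,K)\ge\epsilon\}$. Every $z\in A$ satisfies $d(z,Q)>0$ or $h(z)<0$. Hence the open sets
$$\{z:h(z)-r\,d(z,Q)<-1/r\},\qquad r>0,$$
cover $A$. They increase with $r$, so one of them contains $A$. Fix such an $r$.

By (i) and Lemma 3.5, there is $\psi\in Q^{a*}$ with $\psi\le r^{-2}\|\cdot\|-d(\cdot,Q)$. The function $\varphi=h+r\psi$ belongs to $K^{a*}$ and is negative on $A$, so it satisfies (3.1). It is positive at every point of $Q$ where $h$ is positive. □

**Example 3.1.** Consider $K=\mathbb R^n_+$ with the $l_q$ norm, $1\le q\le\infty$.

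(a) If $q=1$ or $n=1$, then $K$ is sharp, because
$$\|z\|_1-\sum_iz_i=2\,d(z,K).\tag{3.9}$$
The decomposition into positive and negative parts shows in the same way that the positive cone of $L^1$ is sharp. So is the positive semidefinite cone under the trace norm.

(b) If $q>1$ and $n=2$, then $K=\{z:z_1+z_2\ge\|z\|_q\}$ is a cap cone. It is not facial, since $K_U$ is not convex.

(c) If $q>1$ and $n\ge3$, then $K$ is not a cap cone. Otherwise it would have the form (3.2), by Theorem 3.6. Then $\lambda=\|\cdot\|_q$ on the boundary of $K$, which contains the first two coordinate vectors and their sum. This would give $\|(1,1,0,\dots,0)\|_q=2$, which is false.

**Example 3.2.** (a) In $\mathbb R^2$ with the $l_1$ norm, $K=\{z:z_1\ge z_2\ge0\}$ has the form (3.3) but is not a Bishop–Phelps cone. Indeed, suppose that $K=\{z:\lambda(z)\ge\|z\|_1\}$. The function $\lambda-\|\cdot\|_1$ is linear on $\mathbb R^2_+$ and vanishes at the boundary points $(1,0)$ and $(1,1)$. It therefore vanishes at $(0,1)\notin K$, a contradiction.

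(b) Let the unit ball of $\mathbb R^2$ be the sum of $[-1,1]\times\{0\}$ and the Euclidean unit disc. The cone $K=\{z:z_2\ge|z_1|\}$ is facial, and the only linear functional equal to the norm on $K$ is $e(z)=z_2$. Consider the unit vectors $z_t=(1+\sin t,\cos t)$ as $t\downarrow0$. Then $\|z_t\|-e(z_t)$ has order $t^2$, while $d(z_t,K)$ has order $t$. Thus $K$ is not sharp.

## 4 Generalized Saddle-Point and Image Regularity Condition for Arbitrary Cones and Norms

The necessity parts below use only problems with linear objective and constraint mappings. A *test problem* is given by a closed bounded set $X\subset Y\times Z$ containing the origin, together with
$$f(u,v)=-u,\qquad g(u,v)=v,\qquad\bar x=(0,0).$$
Its image is $\mathcal K_{\bar x}=X$.

We begin with the exact range of validity of Theorem 2.4.

**Theorem 4.1.** *The following statements are equivalent.*

(i) *$C$ and $D$ are approximable, and at least one of them is denting.*

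(ii) *For every problem (P) and every $\bar x\in S$, condition (R2) holds iff there is a saddle pair in $C^{au}\times D^{au}$ at $\bar x$.*

(iii) *Every test problem satisfying (R2) has a saddle pair in $C^{a\sharp}\times D^{a*}$ at $\bar x$.*

*Proof.* (i) ⇒ (ii). A saddle pair in $C^{au}\times D^{au}$ gives (R2), by (2.4) and by (2.1) applied to both functions.

Conversely, let (R2) hold with constant $\rho$, and suppose first that $D$ is denting. Take $\varphi\in C^{au}$ and $R=6/\rho$ from Lemma 3.4. For $(u,v)\in\mathcal K_{\bar x}$, condition (R2) says that
$$\rho\|u\|-d(u,C)\le d(v,D)-\rho\|v\|.$$
Since $R\ge1$, (3.5) gives
$$\varphi(u)\le R\,d(v,D)-\rho\|v\|.$$
By Lemma 3.5, there is $\psi_0\in D^{au}$ with $\psi_0\le(\rho/R)\|\cdot\|-d(\cdot,D)$. Then $(\varphi,R\psi_0)$ satisfies (2.4), so it is a saddle pair.

If $D$ is not denting, then $D\ne\{0\}$ is approximable and $C$ is denting. Both (R2) and (2.4) are symmetric in the two components, so the same argument applies with the cones interchanged.

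(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). For $\epsilon\in(0,1)$, consider the closed cone
$$\Gamma_\epsilon=\{(u,v):d(u,C)+d(v,D)\ge\epsilon(\|u\|+\|v\|)\}.$$
The test problem with $X=\{(u,v)\in\Gamma_\epsilon:\|u\|+\|v\|\le1\}$ satisfies (R2). By (iii), Lemma 2.3 and homogeneity, there are $\varphi\in C^{a\sharp}$ and $\psi\in D^{a*}$ such that
$$\varphi(u)+\psi(v)\le0,\quad\forall(u,v)\in\Gamma_\epsilon.\tag{4.1}$$
Taking $v=0$ and then $u=0$ shows that $\varphi$ and $\psi$ satisfy (3.1) for $C$ and $D$, respectively. In particular, $C$ is approximable.

Let $M_\varphi>0$ and $M_\psi$ be the suprema of $\varphi$ and $\psi$ on the unit spheres. We distinguish two cases.

Case 1: $M_\psi\le M_\varphi$. Scale the pair so that $M_\varphi=1$. For $v\in Z$, put $t=d(v,D)/\epsilon-\|v\|$.

If $t\ge0$, then $(ty,v)\in\Gamma_\epsilon$ for every unit vector $y\in Y$. Taking the supremum over $y$ in (4.1) gives $\psi(v)\le-t$. If $t<0$, we use $\psi(v)\le M_\psi\|v\|\le\|v\|$. In both situations $\psi(v)\le\|v\|-t$, that is,
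$$\epsilon\psi(v)\le2\epsilon\|v\|-d(v,D),\quad\forall v\in Z.$$
So $\epsilon\psi\in D^{a*}$ satisfies (3.6) with $2\epsilon$.

Case 2: $M_\psi>M_\varphi$. By the same argument with the components interchanged, a positive multiple of $\varphi$ satisfies (3.6) for $C$ with $2\epsilon$. In addition, $\psi$ is positive somewhere and satisfies (3.1) for $D$.

At least one of the two cases occurs for arbitrarily small $\epsilon$. If Case 1 does, then $D$ is denting, and hence approximable, by Lemma 3.5. If Case 2 does, then $C$ is denting and $D$ is approximable. This proves (i). □

We next replace (R2) by the weaker condition (R1), which permits $g(\bar x)\ne0$. The two cones no longer play symmetric roles.

**Theorem 4.2.** *The following statements are equivalent.*

(i) *$C$ is approximable and $D$ is sharp.*

(ii) *For every problem (P) and every $\bar x\in S$, condition (R1) holds iff there is a saddle pair in $C^{au}\times D^{a*}$ at $\bar x$.*

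(iii) *Every test problem satisfying (R1) has a saddle pair in $C^{a\sharp}\times D^{a*}$ at $\bar x$.*

*Proof.* (i) ⇒ (ii). A saddle pair in $C^{au}\times D^{a*}$ gives (R1) by (2.4) and (2.1), where we take $\delta=0$ for $\psi$.

Conversely, let (R1) hold with constant $\rho$, and take $\varphi\in C^{au}$ and $R$ from Lemma 3.4. On $\mathcal K_{\bar x}$ we have $\rho\|u\|-d(u,C)\le d(v,D)$, and hence $\varphi(u)\le R\,d(v,D)$. By Lemma 3.5(ii), there is $\psi_0\in D^{a*}$ with $\psi_0\le-d(\cdot,D)$. Then $(\varphi,R\psi_0)$ satisfies (2.4).

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Fix $c\in C_U$. For $\epsilon\in(0,1)$, consider the test problem with
$$X=\{(u,0):\|u\|\le1,\ d(u,C)\ge\epsilon\|u\|\}\ \cup\ \{(d(v,D)c,\,v):\|v\|\le1\}.\tag{4.2}$$
It satisfies (R1) with $\rho=\epsilon$. Let $(\varphi,\psi)$ be a saddle pair. On the first part of $X$, inequality (2.4) shows that $\varphi$ satisfies (3.1). Thus $C$ is approximable. On the second part, it gives, by homogeneity,
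$$\varphi(c)\,d(v,D)+\psi(v)\le0,\quad\forall v\in Z.$$
Since $\varphi(c)>0$, the cone $D$ is sharp by Lemma 3.5(ii). □

By Lemma 2.3(i), the implications (iii) ⇒ (i) in both theorems remain true if $p$ may be chosen freely for each problem. So no other reference point enlarges the admissible classes of cones.

Benson proper efficiency does not imply image regularity [16, Example 3.1], and therefore does not imply the saddle-point criterion. To characterize it without a regularity condition, we drop the attainment of the dual supremum.

We call (P) *stable* if $f(X)$ and $g(X)$ are bounded and, for every $\eta>0$, there is $\delta>0$ such that
$$x\in X,\ d(g(x),D)<\delta\quad\Longrightarrow\quad d(f(x),f(S)+C)<\eta.$$
Every feasible problem with $X$ compact and $f,g$ continuous is stable. Indeed, the set where $d(f(x),f(S)+C)\ge\eta$ is then compact and disjoint from $S$, so $d(g(\cdot),D)$ is bounded away from zero on it.

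**Theorem 4.3.** *The following statements are equivalent.*

(i) *$C$ is approximable and $D$ is denting.*

(ii) *For every stable problem (P) and every $\bar x\in S$, condition (R0) holds iff some $\varphi\in C^{au}$ gives a zero duality gap at $\bar x$.*

(iii) *For every stable test problem satisfying (R0), some $\varphi\in C^{a\sharp}$ gives a zero duality gap at $\bar x$.*

*Proof.* (i) ⇒ (ii). Suppose that $\varphi\in C^{au}$ gives a zero duality gap. Every $\psi\in D^{a*}$ is nonnegative on $D$, so Lemma 2.3(ii) shows that $\varphi\le0$ on $f(\bar x)-f(S)$. Then (R0) follows from (2.1).

Conversely, let (R0) hold with constant $\rho$, and take $\varphi\in C^{au}$ from Lemma 3.4. Then $\varphi\le0$ on $f(\bar x)-f(S)$. For $c\in C$ we have $\varphi(u-c)\le\varphi(u)-\varphi(c)\le\varphi(u)$, so $\varphi\le0$ on $f(\bar x)-f(S)-C$ as well.

Let $\eta>0$. By stability and the Lipschitz continuity of $\varphi$, there is $\delta>0$ such that $\varphi(u)\le\eta$ for all $(u,v)\in\mathcal K_{\bar x}$ with $d(v,D)<\delta$. Since $f(X)$ is bounded, there is $r>0$ with
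$$\varphi(u)\le\eta+r\,d(v,D),\quad\forall(u,v)\in\mathcal K_{\bar x}.$$
Choose $\epsilon>0$ with $r\epsilon\sup_{x\in X}\|g(x)\|\le\eta$, and take $\psi_0\in D^{a*}$ satisfying (3.6). Then $\varphi(u)+r\psi_0(v)\le2\eta$ on $\mathcal K_{\bar x}$. By Lemma 2.3(ii), $\varphi$ gives a zero duality gap.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). The test problem (4.2) satisfies (R0). It is stable, because the points of its first part are feasible and the points of its second part satisfy $\|f(x)-f(\bar x)\|=d(g(x),D)$.

Let $\varphi\in C^{a\sharp}$ give a zero duality gap. For every $\eta>0$, there is $\psi_\eta\in D^{a*}$ with $\varphi(u)+\psi_\eta(v)\le\eta$ on $X$. Letting $\eta\to0$ on the first part of $X$ shows that $\varphi$ satisfies (3.1). Thus $C$ is approximable. The second part gives, by homogeneity,
$$\frac{\psi_\eta(v)}{\varphi(c)}\le\frac{\eta}{\varphi(c)}\|v\|-d(v,D),\quad\forall v\in Z.$$
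Since $\varphi$ does not depend on $\eta$, the cone $D$ is denting by Lemma 3.5(i). □

If $\dim Y<\infty$, Proposition 3.1 turns Theorems 4.2 and 4.3 into statements about (2.2) and Benson proper efficiency, for any normed constraint space $Z$. When both spaces are finite-dimensional, test problems have compact $X$, and Theorem 3.6 gives the results announced in the introduction.

**Corollary 4.4.** *Let $Y$ and $Z$ be finite-dimensional, with arbitrary norms.*

(a) *Condition (2.3) is equivalent to the existence of a saddle pair in $C^{a\sharp}\times D^{a\sharp}$, for all problems and all feasible points, iff $C$ and $D$ are cap cones and at least one of them is facial.*

(b) *Condition (2.2) is equivalent to the existence of a saddle pair in $C^{a\sharp}\times D^{a*}$, for all problems and all feasible points, iff $C$ is a cap cone and $D$ is sharp.*

(c) *Benson proper efficiency is equivalent to a zero duality gap for some $\varphi\in C^{a\sharp}$, for all problems with $X$ compact and $f,g$ continuous and all feasible points, iff $C$ is a cap cone and $D$ is facial.*

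The three conditions on the cones are different. Take $Y=\mathbb R$ and $C=\mathbb R_+$. With $D$ as in Example 3.2(b), the equivalences in (a) and (c) hold and the one in (b) fails. With $D$ as in Example 3.1(b), only the one in (a) holds.

For orthants, Example 3.1 gives the complete list.

**Corollary 4.5.** *Let $C=\mathbb R^\ell_+$ and $D=\mathbb R^m_+$, and let $Y=\mathbb R^\ell$ and $Z=\mathbb R^m$ carry the $l_{q_1}$ and $l_{q_2}$ norms, where $q_1,q_2\in[1,\infty]$.*

(i) *The equivalence in Corollary 4.4(a) holds iff ($q_1=1$ or $\ell\le2$), ($q_2=1$ or $m\le2$), and at least one of $q_1,q_2,\ell,m$ equals $1$.*

(ii) *Each of the equivalences in Corollary 4.4(b) and (c) holds iff ($q_1=1$ or $\ell\le2$) and ($q_2=1$ or $m=1$).*

**Remark 4.6.** In the setting of Theorem 2.4, the multipliers can be written down. Let $\mathbf 1$ denote the vector of ones. If (2.2) holds, choose $\rho\le1/2$ in (R1), and put $\varphi=(\mathbf 1,1-2\rho)$ and $\psi=(\mathbf 1,1)$. By (3.9),
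$$\varphi(u)+\psi(v)=2\big(\rho\|u\|_1-d(u,C)-d(v,D)\big)\le0\quad\text{on }\mathcal K_{\bar x}.$$
If (R2) holds with $\rho\le1/2$, the same computation works with $\psi=(\mathbf 1,1-2\rho)$. This recovers Theorem 2.4 with $\alpha=\beta$.

The passage from (2.3) to (2.2) is a strict improvement. For instance, the problem in [16, Example 4.1] satisfies (R1) with $\rho=1/3$. It violates (2.3), because $g(\bar x)=2$.

The next example shows concretely why one of the two cones must be facial in Corollary 4.4(a).

**Example 4.1.** Let $Y=Z=\mathbb R^2$ carry the Euclidean norm, and let $C=D=\mathbb R^2_+$. Both are Bishop–Phelps cones of the form (3.2). Consider the test problem whose set $X$ consists of the origin and the four points
$$((3,3),(3,-1)),\quad((3,3),(-1,3)),\quad((3,-1),(3,3)),\quad((-1,3),(3,3)).$$
These four points lie outside $C\times D$, so (R2) and (2.3) hold.

For $\varphi=(\mu,\alpha)\in C^{a*}$ we have $\mu_1,\mu_2\ge\alpha$, and therefore
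$$\begin{aligned}\Sigma(\varphi)&:=2\varphi(3,3)+\varphi(3,-1)+\varphi(-1,3)\\&=8(\mu_1+\mu_2)-2\alpha(3\sqrt2+\sqrt{10})\ \ge\ (8-3\sqrt2-\sqrt{10})(\mu_1+\mu_2).\end{aligned}$$
Since $3\sqrt2+\sqrt{10}<8$, we get $\Sigma(\varphi)>0$ for $\varphi\in C^{a\sharp}$ and $\Sigma(\psi)\ge0$ for $\psi\in D^{a*}$. The sum of $\varphi(u)+\psi(v)$ over the four points is $\Sigma(\varphi)+\Sigma(\psi)>0$. Thus (2.4) fails, and there is no saddle pair at $\bar x$ for any $p$.

More generally, a denting cone in a strictly convex space is a ray or $\{0\}$. Hence statement (iii) of Theorem 4.1 fails whenever both norms are strictly convex and neither cone is contained in a line.

For cones with bounded bases, these obstructions disappear if the norms may be chosen. Recall that a nonzero cone $K$ has a bounded base iff some $e\in E^*$ satisfies $e\ge\|\cdot\|$ on $K$. This is automatic for closed convex pointed cones in finite dimensions. Renorming such a cone into a Bishop–Phelps cone goes back to Petschke [20], and equivalent norms are used for scalarization in [11]. In view of Example 4.1, we need a renorming that makes the cone sharp.

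**Corollary 4.7.** *Suppose that $C$ has a bounded base, and that $D$ has a bounded base or equals $\{0\}$. Then $Y$ and $Z$ have equivalent norms, independent of $X$, $f$ and $g$, for which statement (ii) of each of Theorems 4.1, 4.2 and 4.3 holds.*

*Proof.* It suffices to make each nonzero cone $K\in\{C,D\}$ sharp. Choose $e\in E^*$ with $e\ge\|\cdot\|$ on $K$, and define
$$\|z\|'=\max\{e(z)+d(z,K),\ -e(z)+d(-z,K)\}.$$
This function is sublinear and even, and $|e(z)|\le\|z\|'\le(1+\|e\|)\|z\|$. Also $d(z,K)\le\|z\|'-e(z)\le2\|z\|'$. The function $e-\|\cdot\|$ is nonnegative on $K$ and $(1+\|e\|)$-Lipschitz, so
$$\|z\|\le e(z)+(1+\|e\|)\,d(z,K)\le(3+2\|e\|)\|z\|'.$$
Thus $\|\cdot\|'$ is an equivalent norm.

For $k\in K$ we have $d(-k,K)\le\|k\|\le e(k)$, and hence $\|k\|'=e(k)$. Finally, the distance from $z$ to $K$ in the new norm is at most
$$(1+\|e\|)\,d(z,K)\le(1+\|e\|)\big(\|z\|'-e(z)\big).$$
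So $K$ is sharp for $\|\cdot\|'$. □

For $Y=\mathbb R$, $C=\mathbb R_+$ and $D=\{0\}$, the function $\varphi$ in Lemma 3.4 is linear. Theorem 4.2 then reduces to the known equivalence between image regularity and the existence of a sharp augmented Lagrange multiplier; see [19] and the references there. Inequality constraints are handled in [19] by building the Lagrangian on the constraint violation. In the Lagrangian of [16], the norm acts on $g(x)$ itself and the multiplier is restricted to $D^{a*}$. This is why the geometry of $D$ enters Theorems 4.1–4.3.

## 5 Conclusions

For the generalized Lagrangian of [16], we have found necessary and sufficient conditions on closed convex pointed cones and on the norms for three results: the saddle-point theorem under strengthened regularity, the equivalence of image regularity with the saddle-point criterion, and the characterization of proper efficiency by a zero duality gap for stable problems. In finite dimensions, the conditions are expressed through faces and caps of the unit balls, and suitable norms always satisfy them. In infinite dimensions, the theorems use the uniform conditions (R0)–(R2). There we have described approximable cones explicitly only when $K_U$ is not convex.
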